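# Synaptic Disorder Sets a $1/N^2$ Floor on Macroscopic Fluctuations in Balanced Rate Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong low-rank connectivity suppresses the shared fluctuations of a random network of $N$ rate neurons. Landau and Sompolinsky found that their variance is of order $1/N$ under incomplete recurrent alignment and, numerically, of order $1/N^2$ under full alignment. Here we ask whether some other structure can do better. We prove that it cannot, in two settings where the structure is independent of the random synapses. First, for a Gaussian balance subspace, the ratio of macroscopic to single-neuron variance is at least of order $1/N^2$. This holds for every alignment and every Lipschitz transfer function, along directions that are undriven or whose drive carries $O(1)$ disorder. Second, the same floor holds for any fixed read-out and any structure, of any rank, with synapses of size $O(1/\sqrt N)$. Here we assume either threshold-linear neurons with a disordered drive, or output amplitudes that vary randomly by $1/\sqrt N$. The bounds are uniform in the observation time and use no mean-field approximation, so they apply in chaotic states. On fixed time windows, we show that full alignment attains the order $1/N^2$ in tanh networks of every gain, and that a circuit with two very strongly coupled interneurons attains the exact constant in the first bound.

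# Introduction

Recurrent inhibition in a balanced network cancels both a large mean input and the fluctuations that neurons share [2,3]. The population activity can therefore be much steadier than an average over independent neurons. Theories of precise population coding rely on this effect [4,5].

Landau and Sompolinsky [1] analyzed this cancellation for connectivity $\mathbf M+\mathbf J$, where $\mathbf J$ is random and $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^T/\sqrt N$ has low rank. They expressed the covariance of the rates along $\mathbf U$ through the alignment matrix $\hat{\mathbf V}=\mathbf U^T\mathbf V/N$:

$$\hat{\mathbf C}=\frac CN\left([\hat{\mathbf V}\hat{\mathbf V}^T]^{-1}-\mathbf I\right),\tag{1}$$

where $C$ is the single-neuron variance. The right side vanishes under full alignment, and their simulations then show a residual variance of order $1/N^2$.

It is natural to ask whether this residual can be removed. A richer structure could contain chains of amplifiers, integrators or fast oscillators, and each added stage might gain another power of $N$. Solving particular models cannot exclude this. The difficulty is greatest for long-time averages in the chaotic state, whose usual description is a non-rigorous mean-field theory [6].

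In this work we prove lower bounds that do not require solving the dynamics. A network's activity depends on $\mathbf M$ and $\mathbf J$ only through their sum. We exhibit $N$ hidden variables that this sum leaves uncertain, each by about $1/\sqrt N$, and that set the weight of each neuron in the macroscopic rate. No feedback can cancel the part of the fluctuations that passes through these unknown weights.

Section 1 defines the model. Section 2 treats random balance subspaces, including the Gaussian structures of [1]. Section 3 treats a fixed read-out and arbitrary structure, using a rescaling symmetry. Section 4 gives networks that attain the floor. Section 5 applies the method to sparse and to heterogeneous connectivity. The proofs are in the Appendix.

# Results

## 1. Model

We consider the dynamics

$$\dot{\mathbf h}=-\mathbf h+\mathbf W\mathbf r+m(t)\,\mathbf I^{\rm ext},\qquad r_i=\phi(h_i),\tag{2}$$

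where $\phi$ is Lipschitz and $m$ is a given bounded continuous function. Outside Section 5,

$$\mathbf W=\mathbf M+\mathbf J,\qquad \mathbf I^{\rm ext}=\sqrt N\,\mathbf f+\boldsymbol\xi .$$

The entries $J_{ij}\sim\mathcal N(0,g^2/N)$ and $\xi_i\sim\mathcal N(0,g_0^2)$ are independent and constant in time, with $g>0$ and $g_0\ge0$. The model of [1] has $m\equiv1$, $g_0=0$ and $\mathbf f=\mathbf U\hat{\mathbf f}$. A value $g_0>0$ arises when the drive also arrives through random synapses.

Fix a window $0\le T_0<T_1<\infty$, which may depend on $N$ in any way, and let $\operatorname{Var}$ denote the variance over time in this window. For a read-out vector $\mathbf w$ we put

$$\hat C=\operatorname{Var}\Big(\frac{\mathbf w^T\mathbf r}{N}\Big),\qquad C=\frac1N\sum_i\operatorname{Var}r_i,\qquad C_w=\frac1N\sum_iw_i^2\operatorname{Var}r_i .$$

Uncorrelated neurons would give $\hat C=C_w/N$. The symbols $\mathbb P$ and $\mathbb E$ refer to the random construction of the network.

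None of our probability bounds depends on the window. By Fatou's lemma they therefore also hold for the limits $T_1\to\infty$ of these variances, whenever the limits exist.

## 2. The Floor for a Random Balance Subspace

We begin with a heuristic. Take the fully aligned structure $\mathbf M=-\sigma\mathbf u\mathbf u^T/\sqrt N$ with $\|\mathbf u\|^2=N$. The recurrent input along $\mathbf u$ reads the rates through the vector $\mathbf u-\mathbf J^T\mathbf u/(\sigma\sqrt N)$, not through $\mathbf u$. The random synapses thus create a misalignment angle whose square is about $g^2/(\sigma^2N)$. Inserting it in (1) suggests a variance $g^2C/(\sigma^2N^2)$.

We now show that no architecture escapes this effect. Let $\mathbf u$ be a standard Gaussian vector, independent of $(\mathbf J,\boldsymbol\xi)$, and let

$$\mathbf M(\mathbf u)=\mathbf M_0+\mathcal A(\mathbf u)+\frac{\rho}{\sqrt N}\mathbf u\mathbf u^T,\qquad \mathbf f=\mathbf f_0+\hat f\,\mathbf u .\tag{3}$$

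Here $\mathcal A$ is a linear map from vectors to matrices, and $\rho,\hat f$ are fixed numbers. The objects $\mathbf M_0,\mathcal A,\mathbf f_0,\mathbf h(0)$ may be random, but are jointly independent of $(\mathbf u,\mathbf J,\boldsymbol\xi)$. There is no restriction on the rank or size of $\mathbf M_0$. The *sensitivity* $L$ measures how strongly the pattern is written into the synapses:

$$L^2=\limsup_{N\to\infty}\ \mathbb E\sup_{\|\mathbf y\|=1}\|\partial_{\mathbf y}\mathbf M(\mathbf u)\|_F^2 ,$$

where $\partial_{\mathbf y}$ is the derivative in direction $\mathbf y$.

**Theorem 1.** *Assume (3), with $\hat f=0$ or $g_0>0$, and take $\mathbf w=\mathbf u$. Let $\lambda>L^2/g^2+\hat f^2/g_0^2$, where the last term is absent if $\hat f=0$. For all $N$ above a threshold that does not depend on $\phi$ or the window,*

$$\mathbb P\Big(\hat C<\eta\,\frac{C}{\lambda N^2}\Big)\le60\sqrt\eta\qquad\text{for every }\eta>0 .$$

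*If $C>0$ almost surely, then also $\mathbb E[\hat C/C]\ge1/(\lambda N^2)$.*

This covers the Gaussian structures of [1], in the version with independent entries. Fix the rank $D$, the matrix $\boldsymbol\Sigma$ and any $\hat{\mathbf V}$ of norm at most one. Let $\mathbf U,\mathbf Z$ be independent standard Gaussian $N\times D$ matrices, and put

$$\mathbf V=\mathbf U\hat{\mathbf V}+\mathbf Z(\mathbf I-\hat{\mathbf V}^T\hat{\mathbf V})^{1/2}.$$

For a unit vector $\mathbf c\in\mathbb R^D$, set $\mathbf u=\mathbf U\mathbf c$. This vector is independent of $\mathbf U(\mathbf I-\mathbf c\mathbf c^T)$ and $\mathbf Z$. Hence $\mathbf M$ and $\mathbf f=\mathbf U\hat{\mathbf f}$ have the form (3), with $\hat f=\mathbf c^T\hat{\mathbf f}$. Moreover,

$$\partial_{\mathbf y}\mathbf M=N^{-1/2}\big(\mathbf y\mathbf c^T\boldsymbol\Sigma\mathbf V^T+\mathbf U\boldsymbol\Sigma\hat{\mathbf V}^T\mathbf c\,\mathbf y^T\big),$$

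so $L\le2\|\boldsymbol\Sigma\|$. For $\mathbf c\perp\hat{\mathbf f}$, an independent initial state and $C>0$, we obtain

$$\mathbb E\,\frac{\mathbf c^T\hat{\mathbf C}\mathbf c}{C}\ \ge\ (1-o(1))\,\frac{g^2}{4\|\boldsymbol\Sigma\|^2N^2}.$$

This holds at every alignment and gain, whether or not the network is balanced.

## 3. The Floor for Arbitrary Structured Connectivity

Theorem 1 uses the randomness of the read-out pattern. It says nothing about the population rate, whose weights are known exactly to whoever designs $\mathbf M$. A symmetry supplies the hidden variables in that case.

Call $\phi$ *homogeneous* if $\phi(ah)=a\phi(h)$ for all $a>0$. Threshold-linear, leaky threshold-linear and linear neurons have this property. The change

$$W_{ij}\mapsto e^{\theta_i-\theta_j}W_{ij},\qquad I^{\rm ext}_i\mapsto e^{\theta_i}I_i^{\rm ext}\tag{4}$$

multiplies the whole trajectory of neuron $i$, started from rest, by $e^{\theta_i}$. It leaves the dynamics otherwise intact. For $\theta_i$ of order $1/\sqrt N$, the change in each neuron's synapses is comparable to their random variation.

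**Theorem 2.** *Let $\mathbf M,\mathbf f,\mathbf w$ be arbitrary and deterministic, and let $\mathbf h(0)=0$. Let $\sigma$ be the largest Euclidean norm of a row or column of $\mathbf M$. Then*

$$\mathbb P\Big(\hat C<\eta\,\frac{C_w}{\lambda N^2}\Big)\le60\sqrt\eta+o(1)\qquad\text{for every }\eta>0$$

*in each of the following cases.*

*(a) The function $\phi$ is homogeneous, $g_0>0$, and*
$$\lambda=21+8\sigma^2/g^2+2\|\mathbf f\|_\infty^2/g_0^2 .$$

*(b) The function $\phi$ is any Lipschitz function and $g_0\ge0$. The rates are $r_i=a_i\phi(h_i)$, where the $\log a_i\sim\mathcal N(0,\epsilon_0^2/N)$ are independent of one another and of $(\mathbf J,\boldsymbol\xi)$, with $\epsilon_0>0$ fixed. Here*
$$\lambda=6+2\sigma^2/g^2+\epsilon_0^{-2}.$$

*The term $o(1)$ depends only on $N$ and, in (b), on $\epsilon_0$.*

If the entries of $\mathbf M$ are $O(1/\sqrt N)$ and those of $\mathbf f$ are $O(1)$, then $\lambda=O(1)$. The floor is then of order $1/N^2$ for every rank, every alignment and any number of cell types.

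Partial knowledge of $\mathbf J$ does not help. Suppose $\mathbf J=\mathbf J_1+\mathbf J_2$ with independent i.i.d. Gaussian parts, and that the structure depends only on $\mathbf J_1$. Conditioning on $\mathbf J_1$ and absorbing it into $\mathbf M$ gives the theorem with the gain of $\mathbf J_2$ in place of $g$.

## 4. Full Alignment Attains the Floor

In this section $\mathbf h(0)=0$, the window is $[0,T]$, and $\mathbf w=\mathbf u$. The inputs $I^{\rm ext}_i$ are independent standard Gaussians, independent of $(\mathbf u,\mathbf J)$.

**Theorem 3.** *Fix $g,\sigma,L,T>0$.*

*(a) Let $m\equiv1$ and $\mathbf M=-\sigma\mathbf u\mathbf u^T/\sqrt N$, where $\mathbf u$ is standard Gaussian or the all-ones vector. Let $\phi$ be $\tanh$ or the identity, with or without the amplitudes of Theorem 2(b). Then*
$$\limsup_{N\to\infty}N^2\,\mathbb E[\hat C/C]\le A(g,T)/\sigma^2$$
*for a finite constant $A(g,T)$.*

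*(b) There is an absolute $g_*>0$ with the following property. For the same $\mathbf M$, with $\phi=\tanh$, $m(t)=\sin t$ and $g\le g_*$, the bound in (a) holds with an absolute constant, uniformly over all $T\ge1$.*

*(c) Let $m\equiv1$, $\phi=\tanh$, and let $\mathbf u$ be standard Gaussian. Remove the external input to neurons 1 and 2. There is a fully aligned rank-three structure of the form (3), with sensitivity $L$, for which*
$$N^2\,\mathbb E[\hat C/C]\longrightarrow g^2/L^2 .$$

Part (a) shows that the order $1/N^2$ in Theorems 1 and 2 is optimal. It includes the values of $g$ at which the network is chaotic. Part (c) shows that the constant in the mean bound of Theorem 1, for $\hat f=0$, is optimal for every $g$ and $L$.

The structure in (c) is

$$\mathbf M=L\,\mathbf e_1\mathbf u_P^T-\beta\,\mathbf u_P\mathbf e_2^T-\gamma(\mathbf e_1\mathbf e_1^T+\mathbf e_2\mathbf e_2^T)+\frac{k\gamma^2}{L}\,\mathbf e_2\mathbf e_1^T,\tag{5}$$

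with $\beta=N^{-1/8}$, $k=N^{-1/4}$ and $\gamma=N^2$. The vector $\mathbf u_P$ is $\mathbf u$ restricted to $P=\{3,\dots,N\}$. The row and column spaces both equal the span of $\mathbf e_1,\mathbf e_2,\mathbf u_P$, and the sensitivity is $\lim\sqrt{L^2+\beta^2}=L$.

Neuron 1 senses the macroscopic rate, and neuron 2 amplifies this signal and feeds it back. Strong self-inhibition keeps both neurons linear. The only error left is the random input to the sensor. The large weights are admissible in Theorem 1, but are not meant to be realistic.

If the structure is allowed to cancel the first row of $\mathbf J$ exactly, the same proof gives $\mathbb E[\hat C/C]=o(N^{-2})$. Some unknown disorder is therefore necessary for the floor.

## 5. Two Biological Examples

In this section $\phi$ is homogeneous, $\mathbf h(0)=0$, and $\mathbf w$ is deterministic.

### 5.1 Sparse Networks with Log-Normal Synapses

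Let $W_{ij}=M_{ij}e^{\tau Z_{ij}}$ and $I_i^{\rm ext}=f_ie^{\tau Z_i}$, where the $Z$'s are independent standard Gaussians and $\tau>0$. This disorder preserves the wiring diagram and Dale's law.

**Proposition 4.** *Let $\mathbf M$ and $\mathbf f$ be deterministic. Suppose that each row and column of $\mathbf M$ has at most $K$ nonzero entries, and that $\tau^2\log N/K\to0$. Then, uniformly in $\mathbf M,\mathbf f,\mathbf w$ and the window,*

$$\mathbb P\Big(\hat C<\eta\,\frac{\tau^2C_w}{6NK}\Big)\le60\sqrt\eta+o(1).$$

The synaptic strengths do not enter. With a given relative imprecision, arbitrarily strong feedback cannot bring the variance ratio below order $1/(NK)$.

### 5.2 Heterogeneous Input and Output Strengths

Degree heterogeneity is a main example of incomplete alignment in [1]. We consider its counterpart for synaptic strengths:

$$W_{ij}=k_i^{\rm in}\,W^0_{ij}\,k_j^{\rm out},\qquad I_i^{\rm ext}=k_i^{\rm in}I_i^0 .$$

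The logarithms of the $k_i^{\rm in}$ and $k_i^{\rm out}$ are independent Gaussians with variances $s_{\rm in}^2>0$ and $s_{\rm out}^2>0$. The pair $(\mathbf W^0,\mathbf I^0)$ is arbitrary and independent of them. Let $Y$ consist of this pair and the products $k_i^{\rm in}k_i^{\rm out}$.

**Proposition 5.** *With $s^2=s_{\rm in}^2s_{\rm out}^2/(s_{\rm in}^2+s_{\rm out}^2)$, for every $N$ and every window,*

$$\mathbb E[\hat C\mid Y]\ \ge\ \frac{1-e^{-s^2}}{N}\,\mathbb E[C_w\mid Y].$$

For this kind of misalignment, the order $1/N$ in (1) is itself a floor. No choice of the underlying circuit $\mathbf W^0$ restores the order $1/N^2$.

## 6. Discussion

The bounds above come from one estimate (Lemma 6). If the variables that determine the activity leave each neuron's read-out weight uncertain, with precision at most $\Lambda$, then the variance ratio is at least of order $1/(N\Lambda)$. Dense disorder gives $\Lambda$ of order $N$, and sparse disorder gives order $K$. Heterogeneous strengths give the analogous bound with a precision of order one.

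Several questions remain open. We do not bound a fixed read-out of exactly identical saturating neurons. Theorem 1 excludes a direction that receives a strong drive with no disorder. At large gain our upper bounds hold on fixed windows only, so attainment of the floor in the stationary chaotic state still rests on the simulations of [1]. We have not optimized the constants in Theorem 2, or proved that the bounds of Section 5 are attained.

### Relationship to Previous Work

The closest results are those of Landau and Sompolinsky [1] and of Kadmon, Timcheck and Ganguli [5]. The latter found by mean-field theory that the chaotic read-out variance scales as $1/(Nb^2)$ for feedback strength $b$, which is $1/N^2$ when $b$ is of order $\sqrt N$. Both works analyze particular feedback loops. Rigorous studies of strongly coupled networks concern convergence to the balanced state and the limiting dynamics [7,8]. We know of no earlier lower bound on these fluctuations that holds across structures.

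The tools have precedents. The mean bound in Lemma 6 is a conditional form of the van Trees inequality [9]. Deriving fluctuations from a symmetry of small statistical cost is the idea of Mermin and Wagner [10], and Chatterjee [11] developed a general perturbation method for such lower bounds. The symmetry (4) is well known, and Stock et al. [12] used it to improve the noise robustness of recurrent networks. Lestas, Vinnicombe and Paulsson [13] proved limits on noise suppression that hold for all feedback mechanisms in molecular systems. Their limits come from discrete signaling events, whereas ours come from frozen synaptic disorder.

### Conclusion

Under the stated assumptions, the suppression of shared fluctuations by full recurrent alignment cannot be improved in its order in $N$. A structure chosen without exact knowledge of the random synapses can gain at most a constant factor. For an undriven Gaussian pattern and fixed time windows, the best constant is $g^2/L^2$.

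# Appendix

## Appendix A - Fluctuations from Hidden Weights

Let $Y$ be a random element and $\boldsymbol\theta$ a random vector in $\mathbb R^N$. Assume that the conditional density $p$ of $\boldsymbol\theta$ given $Y$ is proportional to $e^{-H(\boldsymbol\theta,Y)}$. Assume that $H$ is smooth in $\boldsymbol\theta$ and grows at least quadratically, and that its first two derivatives grow at most exponentially. These conditions justify the integrations by parts below, and they hold in all our applications.

**Lemma 6.** *Suppose $\mathbb E\,\lambda_{\max}(\nabla^2H)\le\Lambda$. Let $\varrho_1,\dots,\varrho_N$ be functions of $Y$ with values in a real Hilbert space, and put $Q=\sum_i\|\varrho_i\|^2$.*

*(i) If $Q>0$ almost surely, then $\mathbb E\big[\|\sum_i\theta_i\varrho_i\|^2/Q\big]\ge1/\Lambda$.*

*(ii) $\mathbb P\big(\|\sum_i\theta_i\varrho_i\|^2<\eta Q/\Lambda\big)\le60\sqrt\eta$.*

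*(iii) $\mathbb P\big(\|\sum_ie^{\theta_i}\varrho_i\|^2<\frac\eta\Lambda\sum_ie^{2\theta_i}\|\varrho_i\|^2\big)\le60\sqrt\eta+\mathbb P(\|\boldsymbol\theta\|_\infty>1/20)$.*

*Proof.* Condition on $Y$, and let $\Lambda_Y=\mathbb E[\lambda_{\max}(\nabla^2H)\mid Y]$. Integration by parts gives

$$\mathbb E[\theta_i\,\partial_jH\mid Y]=\delta_{ij},\qquad \mathbb E[\nabla H\nabla H^T\mid Y]=\mathbb E[\nabla^2H\mid Y]\preceq\Lambda_Y\mathbf I .\tag{6}$$

For (i), put $X=\sum_i\theta_i\varrho_i$ and $X'=\sum_j(\partial_jH)\varrho_j$. By (6), $\mathbb E[\langle X,X'\rangle\mid Y]=Q$ and $\mathbb E[\|X'\|^2\mid Y]\le\Lambda_YQ$. The Cauchy–Schwarz inequality gives $\mathbb E[\|X\|^2\mid Y]\ge Q/\Lambda_Y$. Jensen's inequality completes the proof.

For (ii) and (iii) we may assume $Q>0$, since otherwise the events are empty. Let $X=\sum_i\psi(\theta_i)\varrho_i$, where $\psi'\ge\mu>0$ on an interval $B$. Draw a standard Gaussian vector $G$ in the span of the $\varrho_i$, independently of $\boldsymbol\theta$. Put

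$$c_i=\langle G,\varrho_i\rangle,\qquad F=\langle G,X\rangle=\sum_ic_i\psi(\theta_i).$$

First fix $G$, and let $\mathbf n=\mathbf c/\|\mathbf c\|$. Inside the convex set $B^N$ we have $\partial_{\mathbf n}F\ge\mu\|\mathbf c\|$. Each line parallel to $\mathbf n$ therefore meets $\{|F|\le t\}\cap B^N$ in length at most $2t/(\mu\|\mathbf c\|)$. On each such line, $\sup p\le\frac12\int|\partial_{\mathbf n}p|$. Integrating over the lines and using (6), we get

$$\mathbb P(|F|\le t,\ \boldsymbol\theta\in B^N\mid Y,G)\le\frac{t\,\mathbb E[|\partial_{\mathbf n}H|\mid Y,G]}{\mu\|\mathbf c\|}\le\frac{t\sqrt{\Lambda_Y}}{\mu\|\mathbf c\|}.\tag{7}$$

Now fix $\boldsymbol\theta$ with $\|X\|<\delta\sqrt Q$, and take probabilities over $G$. The Gaussian quadratic form $\|\mathbf c\|^2$ has mean $Q$ and second moment at most $3Q^2$. By the Paley–Zygmund inequality, it is at least $Q/2$ with probability at least $1/12$. Also, $|F|>3\delta\sqrt Q$ has probability below $0.003$. Hence $\|\mathbf c\|^2\ge Q/2$ and $|F|\le3\delta\sqrt Q$ hold together with probability at least $0.08$.

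Combining this with (7) by Fubini's theorem, and then averaging over $Y$, gives

$$\mathbb P(\|X\|<\delta\sqrt Q,\ \boldsymbol\theta\in B^N)\le\frac{3\sqrt2}{0.08}\,\frac{\delta\,\mathbb E\sqrt{\Lambda_Y}}{\mu}\le\frac{54\,\delta\sqrt\Lambda}{\mu}.$$

For (ii), take $\psi(\theta)=\theta$, $B=\mathbb R$ and $\delta^2=\eta/\Lambda$. For (iii), take $\psi=\exp$, $B=[-1/20,1/20]$, $\mu=e^{-1/20}$ and $\delta^2=e^{1/10}\eta/\Lambda$. Note that $54e^{1/10}<60$. ∎

## Appendix B - Proofs of the Lower Bounds

We use the Hilbert space of functions on the window, with the time-averaged inner product. We write $\delta r$ for a function minus its time average, so that $\|\delta r\|^2=\operatorname{Var}r$.

### B1 - Proof of Theorem 1

Take $\boldsymbol\theta=\mathbf u$ and $Y=(\mathbf W,\mathbf I^{\rm ext},\mathbf M_0,\mathcal A,\mathbf f_0,\mathbf h(0))$. The trajectory is a function of $Y$. With $\varrho_i=\delta r_i$ we have $\|\sum_i\theta_i\varrho_i\|^2=N^2\hat C$ and $Q=NC$. By Bayes' rule,

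$$H=\frac{\|\mathbf u\|^2}2+\frac N{2g^2}\|\mathbf W-\mathbf M(\mathbf u)\|_F^2+\frac1{2g_0^2}\|\mathbf I^{\rm ext}-\sqrt N(\mathbf f_0+\hat f\mathbf u)\|^2 ,$$

where the last term is omitted if $\hat f=0$. For a unit vector $\mathbf y$,

$$\partial_{\mathbf y}^2H=1+\frac N{g^2}\|\partial_{\mathbf y}\mathbf M\|_F^2-\frac{2\rho\sqrt N}{g^2}\,\mathbf y^T\mathbf J\mathbf y+\frac{N\hat f^2}{g_0^2}.$$

Since $\mathbb E\|\mathbf J\|=O(g)$, we have $\mathbb E\lambda_{\max}(\nabla^2H)\le\lambda N$ for large $N$. Apply Lemma 6(i) and (ii). ∎

### B2 - Proof of Theorem 2

**(a)** Introduce an auxiliary vector $\boldsymbol\theta\sim\mathcal N(0,\epsilon^2\mathbf I)$, independent of the network, with $\epsilon=N^{-1/4}$. Let $Y$ consist of

$$\tilde W_{ij}=e^{\theta_j-\theta_i}W_{ij},\qquad \tilde I_i=e^{-\theta_i}I_i^{\rm ext}.$$

By homogeneity, $\tilde h_i=e^{-\theta_i}h_i$ solves (2) with these parameters and zero initial state. Thus $r_i=e^{\theta_i}\tilde r_i$, where $\tilde{\mathbf r}$ is a function of $Y$. With $\varrho_i=w_i\,\delta\tilde r_i$,

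$$\Big\|\sum_ie^{\theta_i}\varrho_i\Big\|^2=N^2\hat C,\qquad\sum_ie^{2\theta_i}\|\varrho_i\|^2=NC_w .$$

The logarithm of the Jacobian of this change of variables is linear in $\boldsymbol\theta$. Up to linear terms, therefore,

$$H=\frac{\|\boldsymbol\theta\|^2}{2\epsilon^2}+\frac N{2g^2}\sum_{ij}\big(e^{\theta_i-\theta_j}\tilde W_{ij}-M_{ij}\big)^2+\frac1{2g_0^2}\sum_i\big(e^{\theta_i}\tilde I_i-\sqrt Nf_i\big)^2 .$$

For a unit vector $\mathbf y$, this gives

$$\partial_{\mathbf y}^2H=\epsilon^{-2}+\frac N{g^2}\sum_{ij}W_{ij}(W_{ij}+J_{ij})(y_i-y_j)^2+\frac1{g_0^2}\sum_iI_i^{\rm ext}(I_i^{\rm ext}+\xi_i)\,y_i^2 .$$

We use $(a+b)(a+2b)\le2a^2+5b^2$ and $(y_i-y_j)^2\le2y_i^2+2y_j^2$. The largest squared norm of a row or column of $\mathbf J$ has mean $g^2(1+o(1))$, and $\mathbb E\max_i\xi_i^2=O(g_0^2\log N)$. Hence

$$\mathbb E\lambda_{\max}(\nabla^2H)\le N\big(20+o(1)+8\sigma^2/g^2+2\|\mathbf f\|_\infty^2/g_0^2\big).$$

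Finally, $\mathbb P(\|\boldsymbol\theta\|_\infty>1/20)\le2Ne^{-1/(800\epsilon^2)}\to0$. Apply Lemma 6(iii).

**(b)** Take $\theta_i=\log a_i$, and let $Y$ consist of $\mathbf I^{\rm ext}$ and the products $\tilde W_{ij}=W_{ij}a_j$. These determine $\mathbf h$. Put $\varrho_i=w_i\,\delta\phi(h_i)$. Up to linear terms,

$$H=\frac{N\|\boldsymbol\theta\|^2}{2\epsilon_0^2}+\frac N{2g^2}\sum_{ij}\big(e^{-\theta_j}\tilde W_{ij}-M_{ij}\big)^2 .$$

The Hessian is diagonal, with entries $N\epsilon_0^{-2}+Ng^{-2}\sum_iW_{ij}(W_{ij}+J_{ij})$. The mean of the largest entry is at most $N(\epsilon_0^{-2}+2\sigma^2/g^2+5+o(1))$. Lemma 6(iii) applies again. ∎

### B3 - Proofs of Propositions 4 and 5

For Proposition 4, use the auxiliary vector of B2(a) with $\epsilon^2=\tau^2/K$. Let $Y$ consist of the variables $Z_{ij}-(\theta_i-\theta_j)/\tau$, for $M_{ij}\ne0$, and $Z_i-\theta_i/\tau$. These determine $\tilde{\mathbf W}$ and $\tilde{\mathbf I}$. The conditional law of $\boldsymbol\theta$ is Gaussian, and for a unit vector $\mathbf y$,

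$$\partial_{\mathbf y}^2H=\tau^{-2}\Big(K+1+\sum_{M_{ij}\ne0}(y_i-y_j)^2\Big)\le\frac{6K}{\tau^2}.$$

The assumption on $K$ gives $\mathbb P(\|\boldsymbol\theta\|_\infty>1/20)\to0$. Apply Lemma 6(iii). ∎

For Proposition 5, note that $\tilde h_i=h_i/k_i^{\rm in}$ solves (2) with weights $W^0_{ij}k_j^{\rm out}k_j^{\rm in}$ and drive $\mathbf I^0$. Thus $r_i=k_i^{\rm in}\tilde r_i$, where $\tilde{\mathbf r}$ is a function of $Y$. Given $Y$, the $\log k_i^{\rm in}$ are independent Gaussians of variance $s^2$. The conditional variance of $k_i^{\rm in}$ is therefore $(1-e^{-s^2})\,\mathbb E[(k_i^{\rm in})^2\mid Y]$. By independence,

$$N^2\,\mathbb E[\hat C\mid Y]\ge(1-e^{-s^2})\sum_iw_i^2\,\mathbb E[(k_i^{\rm in})^2\mid Y]\,\operatorname{Var}\tilde r_i=(1-e^{-s^2})\,N\,\mathbb E[C_w\mid Y].\qquad∎$$

## Appendix C - Networks That Attain the Floor

### C1 - Comparison with the Unstructured Network

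If $\mathbf u$ is the all-ones vector, flip the signs of the neurons independently at random. Since $\phi$ is odd, this replaces $\mathbf u$ by a vector of independent signs. It preserves $\hat C$, $C$ and the law of $(\mathbf J,\mathbf I^{\rm ext})$. We may thus assume that $\mathbf u$ has i.i.d. Gaussian or sign entries and is independent of $(\mathbf J,\mathbf I^{\rm ext})$.

Beyond oddness, we use only that $\phi'$ and $\phi''$ are bounded and that $\phi'$ is bounded below by a positive constant on each compact set. These properties hold uniformly over neurons when the amplitudes lie in $[1/2,2]$. We condition on such amplitudes, as the alternative has exponentially small probability.

Write $[F]_p$ for the time-averaged $L^p$ norm of $\|F(t)\|$ on $[0,T]$. The constants in $\lesssim$ may depend on $g,T,L$. Let $\mathcal G_0$ be the event on which

- $\|\mathbf J\|\le3g$ and $\|\mathbf u\|,\|\mathbf I^{\rm ext}\|\le2\sqrt N$;
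- at least half of the $|u_i|$ exceed $1/2$;
- at least a quarter of the $|I_i^{\rm ext}|$ lie in $[1/2,1]$.

It fails with exponentially small probability.

Let $\mathbf x$ solve (2) with $\mathbf M=0$ and $m\equiv1$. On $\mathcal G_0$ we have $\|\mathbf x\|,\|\dot{\mathbf x}\|,\|\ddot{\mathbf x}\|\lesssim\sqrt N$. With $\circ$ denoting the entrywise product, put

$$Z=1+N^{-1/2}\Big([\mathbf u^T\phi(\mathbf x)]_\infty+[\mathbf u^T\partial_t\phi(\mathbf x)]_2+[\mathbf u\circ\dot{\mathbf x}]_\infty\Big).\tag{8}$$

For a fixed vector $\mathbf y$, the $p$-th moments of $|\mathbf u^T\mathbf y|$ and $\|\mathbf u\circ\mathbf y\|$ are $O_p(\|\mathbf y\|^p)$. The path $\mathbf x$ is independent of $\mathbf u$, and each supremum is bounded by the initial value plus the integral of the derivative. Hence every moment of $Z1_{\mathcal G_0}$ is bounded uniformly in $N$.

The event $\mathcal G=\mathcal G_0\cap\{Z\le N^{0.01}\}$ therefore fails with probability smaller than any power of $1/N$. Since $\hat C/C\le\|\mathbf u\|^2/N$ always, its complement contributes $o(N^{-2})$ to $\mathbb E[\hat C/C]$. We work on $\mathcal G$ from now on.

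We also have $\|\mathbf x(t)-t\mathbf I^{\rm ext}\|\lesssim t^2\sqrt N$. For a sufficiently small constant $t_0\le T$, it follows that

$$\|\phi(\mathbf x(t'))-\phi(\mathbf x(t))\|\gtrsim t_0\sqrt N\qquad\text{for }t\le t_0/4,\quad 3t_0/4\le t'\le t_0 .$$

Consequently $C\gtrsim1$ for every trajectory with $[\mathbf h-\mathbf x]_2\lesssim Z$.

Now consider the system

$$\mathbf h=\kappa\mathbf u+\mathbf z,\qquad\dot\kappa=-\kappa-\nu(\mathbf u^T\mathbf r+b),\qquad\dot{\mathbf z}=-\mathbf z+\mathbf J\mathbf r+\mathbf I^{\rm ext}+\mathbf d,\tag{9}$$

with zero initial state, gain $\nu>0$ and disturbances $b(t),\mathbf d(t)$.

**Lemma 7.** *Take two solutions of (9) with the same $\nu$, both satisfying $|\kappa|\le1$ and $\|\mathbf d\|\lesssim1$. Their differences satisfy, uniformly in $\nu$,*

$$\sqrt N[\Delta\kappa]_\infty+[\Delta\mathbf z]_\infty\lesssim N^{-1/2}[\Delta b]_\infty+[\Delta\mathbf d]_\infty .$$

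*The same holds on every initial subinterval.*

*Proof.* By Gronwall's inequality, both solutions have $\|\mathbf h\|\lesssim\sqrt N$. Write $\Delta\mathbf r=\bar{\boldsymbol\Phi}\Delta\mathbf h$, where $\bar{\boldsymbol\Phi}$ is the diagonal matrix of secant slopes. By Chebyshev's inequality, at least $N/4$ neurons have $|u_i|>1/2$ and bounded $h_i$ in both solutions. Thus $\mathbf u^T\bar{\boldsymbol\Phi}\mathbf u\gtrsim N$. The equation

$$\Delta\dot\kappa=-(1+\nu\,\mathbf u^T\bar{\boldsymbol\Phi}\mathbf u)\Delta\kappa-\nu(\mathbf u^T\bar{\boldsymbol\Phi}\Delta\mathbf z+\Delta b)\tag{10}$$

then gives $|\Delta\kappa(t)|\lesssim N^{-1}\sup_{s\le t}(\sqrt N\|\Delta\mathbf z\|+|\Delta b|)$. Insert this in $\Delta\dot{\mathbf z}=-\Delta\mathbf z+\mathbf J\Delta\mathbf r+\Delta\mathbf d$ and apply Gronwall's inequality. ∎

The path $\mathbf x$ solves (9) with $\kappa=0$, $b=-\mathbf u^T\phi(\mathbf x)$ and $\mathbf d=0$. Any solution with $|b|\lesssim\sqrt N$ and $\|\mathbf d\|\lesssim1$ therefore satisfies

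$$\sqrt N|\kappa|+\|\mathbf h-\mathbf x\|+\|\dot{\mathbf z}-\dot{\mathbf x}\|\lesssim Z .\tag{11}$$

Indeed, this holds until $|\kappa|$ first reaches one, and it prevents that from happening.

Let $\boldsymbol\Phi=\operatorname{diag}\phi'(\mathbf h)$ and $\zeta=\mathbf u^T\boldsymbol\Phi\dot{\mathbf z}$. We have

$$\zeta=\mathbf u^T\partial_t\phi(\mathbf x)+\mathbf u^T\boldsymbol\Phi(\dot{\mathbf z}-\dot{\mathbf x})+(\mathbf u\circ\dot{\mathbf x})^T\big(\phi'(\mathbf h)-\phi'(\mathbf x)\big).$$

Together with (8), (11) and the counting argument of Lemma 7, this gives

$$[\zeta]_2\lesssim\sqrt NZ^2,\qquad\mathbf u^T\boldsymbol\Phi\mathbf u\asymp N .\tag{12}$$

### C2 - Proof of Theorem 3(a) and (b)

The rank-one network is (9) with $\nu=\sigma/\sqrt N$ and no disturbances. The sum $S=\mathbf u^T\mathbf r$ starts at zero and obeys

$$\dot S=-\nu(\mathbf u^T\boldsymbol\Phi\mathbf u)\,S+\zeta-(\mathbf u^T\boldsymbol\Phi\mathbf u)\,\kappa .\tag{13}$$

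The decay rate is $\gtrsim\sigma\sqrt N$. By (11) and (12), the forcing has norm $\lesssim\sqrt NZ^2$. Young's convolution inequality gives $[S]_2\lesssim Z^2/\sigma$. Since $N^2\hat C\le[S]_2^2$ and $C\gtrsim1$, part (a) follows.

For (b), insert the factor $\sin t$ in the drive, and replace the three norms in (8) by $[\cdot]_4$. All constants in the rest of this subsection are independent of $T\ge1$ and $g\le1$. Boundedness of $\tanh$ gives $\|\mathbf z\|,\|\dot{\mathbf x}\|\lesssim\sqrt N$ at all times. In particular, the moments of $Z1_{\mathcal G_0}$ remain bounded.

We next show that $\kappa$ is bounded. The neurons with $|z_i|>|\kappa u_i|/2$ satisfy $\sum|u_i|\lesssim N/|\kappa|$. Every other neuron contributes at least $|u_i|\tanh(|\kappa u_i|/2)$ to $S\operatorname{sign}\kappa$. Hence $S$ has the sign of $\kappa$ once $|\kappa|$ exceeds a large constant, and so $|\kappa|\lesssim1$. The lower bounds on $\mathbf u^T\bar{\boldsymbol\Phi}\mathbf u$ and $\mathbf u^T\boldsymbol\Phi\mathbf u$ then hold at all times.

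Applying Young's inequality to (10) and to the equation for $\mathbf z-\mathbf x$ gives

$$\sqrt N[\kappa]_4\lesssim Z+[\mathbf z-\mathbf x]_4,\qquad[\mathbf z-\mathbf x]_4\le3g\,[\mathbf h-\mathbf x]_4 .$$

For small $g$ these imply (11) in the norm $[\cdot]_4$. Hölder's inequality then gives (12), and (13) gives $[S]_2\lesssim Z^2/\sigma$.

Finally, uniformly in time and in Euclidean norm,

$$\mathbf x=\tfrac12(\sin t-\cos t+e^{-t})\,\mathbf I^{\rm ext}+O(g\sqrt N).$$

For small $g$ this gives $C\gtrsim1$ on every window with $T\ge1$. ∎

### C3 - Proof of Theorem 3(c)

Apply C1 to the population $P$, keeping the bound $\|\mathbf J\|\le3g$ on the full matrix. Enlarge $Z$ by adding $[\mathbf J_{1P}\phi(\mathbf x)]_\infty$, $|u_1|$, $|u_2|$ and $\sqrt N|J_{12}|$. Its moments remain bounded, because $\mathbf J_{1P}$ is independent of $\mathbf x$. Put

$$E=(\mathbf u_P^T+\mathbf J_{1P}/L)\,\mathbf r_P,\qquad p=\gamma r_1/L,\qquad q=r_2/k .$$

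By (5), $\mathbf h_P=\kappa\mathbf u_P+\mathbf z$, where $\dot\kappa=-\kappa-\beta r_2$. The vector $\mathbf z$ obeys the equation in (9), with $\mathbf d=\mathbf J_{P1}r_1+\mathbf J_{P2}r_2$. Since all rates are bounded, $\|\dot{\mathbf h}_P\|\lesssim\sqrt N$ and $|E|,|\dot E|\lesssim N$.

*The interneurons follow $E$.* The sensor obeys

$$\dot h_1=-h_1-\gamma r_1+LE+J_{11}r_1+J_{12}r_2 .$$

It follows that $|h_1|\lesssim N/\gamma=1/N$. Until $|r_2|$ first reaches $1/2$, we have

$$\dot p=\gamma\phi'(h_1)\big(E-p+O(N^{-0.4})\big),\qquad\dot q=\gamma\phi'(h_2)\big(p-q+O(N^{-1})\big),$$

and both slopes are bounded below. The variables $E,p,q$ start at zero, and $|\dot E|/\gamma\lesssim1/N$. Hence $|p-E|+|q-E|\lesssim N^{-0.4}$.

*The feedback cancels $E$.* The population $P$ obeys (9) with

$$\nu=\beta k=N^{-3/8},\qquad b=\mathbf J_{1P}\mathbf r_P/L+q-E .$$

Since $|b|\lesssim\sqrt N$ and $\|\mathbf d\|\lesssim1$, the estimates (11) and (12) apply. Differentiating $E$, and using $\|\mathbf J_{1P}\|\lesssim1$, gives

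$$\dot E=-\nu N\alpha(t)\big(E+O(N^{-0.4})\big)+F,\qquad\alpha\asymp1,\qquad[F]_2\lesssim\sqrt NZ^2 .$$

The decay rate is of order $N^{5/8}$. The inequalities of Young and Cauchy–Schwarz give, respectively,

$$[E]_2\lesssim Z^2N^{-1/8},\qquad[E]_\infty\lesssim Z^2N^{3/16}.$$

Thus $|r_2|\lesssim Z^2N^{-1/16}\le N^{-0.04}$. In particular $|r_2|$ never reaches $1/2$, and all these estimates hold on $[0,T]$.

*The residual is the sensor's random input.* Let $\mathbf r^*$ be the rates of the solution of (9) on $P$ with the same $\nu$ and no disturbances. It is independent of $\mathbf J_{1P}$. By (11) and the enlarged definition of $Z$, we have $|b|\lesssim Z$. Also $\|\mathbf d\|\lesssim N^{-0.04}$. Lemma 7 now gives $\|\mathbf r_P-\mathbf r^*\|\lesssim N^{-0.04}$. Therefore

$$\mathbf u^T\mathbf r=E-\mathbf J_{1P}\mathbf r_P/L+u_1r_1+u_2r_2=-\mathbf J_{1P}\mathbf r^*/L+O(N^{-0.03}),$$

where the error is measured in $[\cdot]_2$.

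Let $C^*=N^{-1}\sum_{i\in P}\operatorname{Var}r_i^*$. On $\mathcal G$ we have $C^*\gtrsim1$ and $C/C^*\to1$ uniformly. Given $\mathbf r^*$, the ratio $\operatorname{Var}(\mathbf J_{1P}\mathbf r^*)/C^*$ is a nonnegative Gaussian quadratic form with mean $g^2$ and second moment at most $3g^4$. Restricting it to $\mathcal G$ changes its mean by $o(1)$. Hence $N^2\,\mathbb E[\hat C/C]\to g^2/L^2$. ∎
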